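# Oracle inequalities for ordinary cross-validation in trend filtering

Claude

*Autonomous unpublished manuscript*

*Abstract:* Trend filtering estimates a signal by least squares with an $\ell_1$ penalty on its $r$th differences. The penalty parameter is usually chosen by $K$-fold cross-validation, and the model is then refitted on all the data. Whether this refitted estimator is accurate has been an open question. Existing guarantees concern a modified selection rule, apply to particular signal classes, and lose logarithmic factors. We prove a finite-sample oracle inequality for the ordinary rule that holds for every order and every signal. The loss is within a constant factor of the loss at the best penalty, up to a remainder of order $\sigma^2\log n$ plus the sum of squared increments of the signal. When the best loss is small relative to the noise, the factor is $1+O(K^{-1/2})$. In particular, cross-validated trend filtering attains the minimax rate over total variation classes with no logarithmic loss. The main new ingredient is that the local Gaussian width of a total variation ball grows polynomially with the radius, around every point of the ball.

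## 1. Introduction

Suppose we observe $y_i=\theta^*_i+\epsilon_i$ for $i\in[n]=\{1,\dots,n\}$, where the errors are independent with mean zero and variance $\sigma^2$. Let $\Delta$ denote the first-difference operator. Trend filtering of order $r\ge1$ (Steidl et al., 2006; Kim et al., 2009; Tibshirani, 2014) estimates $\theta^*$ by

$$\hat\theta(\lambda)=\arg\min_{\theta\in\mathbb R^n}\ \tfrac12\|y-\theta\|^2+\lambda\|\Delta^r\theta\|_1 .\tag{1}$$

The fit is a piecewise polynomial of degree $r-1$ with data-driven knots. The case $r=1$ is the fused lasso, or total variation denoising.

A good value of $\lambda$ depends on the unknown signal. In practice one leaves out every $K$th observation, fits the others, and predicts each omitted response from the two neighboring fitted values. The value $\hat\lambda$ with the smallest prediction error is then used in (1). This is essentially the rule in the R package `genlasso`.

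We ask whether $\hat\theta(\hat\lambda)$ is nearly as accurate as the best fit on the path. We show that, for every $\theta^*$, with high probability

$$\|\hat\theta(\hat\lambda)-\theta^*\|^2\le(1+a)\underbrace{\inf_{\lambda}\|\hat\theta(\lambda)-\theta^*\|^2}_{\text{oracle loss}}+C\left(\|\Delta\theta^*\|^2+\sigma^2\log n\right).$$

Here $a$ is a constant, and $a=O(K^{-1/2})$ once the oracle loss is a small fraction of $n\sigma^2$. The term $\|\Delta\theta^*\|^2$ stays bounded when $\theta^*$ samples a function of bounded variation, and it cannot be dropped.

The difficulty lies in refitting. Hold-out arguments control the fits on the training folds, and only at the omitted points. The final fit uses another design, sees other noise, and has a smaller penalty per observation. For an $\ell_1$ method such changes can be serious: halving the universal threshold in soft thresholding increases the loss by a power of $n$. We prove that this never happens in trend filtering.

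Several lines of earlier work are relevant. Rates for theoretically chosen penalties were obtained by Mammen and van de Geer (1997), Tibshirani (2014), Lin et al. (2017), Guntuboyina et al. (2020), and Ortelli and van de Geer (2021). The optimality theorem of Li (1987) for cross-validation concerns linear smoothers. Lecué and Mitchell (2012) and Feng and Simon (2019) treat nonlinear procedures, but they average the fold fits or need further regularity assumptions for the refit. Chetverikov et al. (2021) analyze the refitted lasso up to a logarithmic factor. They use a random design with a well-conditioned covariance matrix, which excludes (1).

The closest work is Chaudhuri and Chatterjee (2023), who gave the first guarantees for a cross-validated version of trend filtering. Their rule builds a pilot estimate from out-of-fold predictions and returns the full-data fit nearest to it, which avoids the refitting question. They recover known rates for two signal classes up to logarithmic factors. To our knowledge, no rate was known for the ordinary rule.

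Section 2 states the oracle inequalities. Section 3 gives the properties of the penalty behind them, along with examples. Proofs are in the Supplementary Materials.

## 2. Oracle Inequalities

For a grid $T=\{t_1<\dots<t_N\}\subseteq[n]$ and $\theta\in\mathbb R^T$, the usual trend filtering penalty is $P_T(\theta)=\|D_T\theta\|_1$, where

$$(D_T\theta)_j=(r-1)!\,\big(\theta[t_{j+1},\dots,t_{j+r}]-\theta[t_j,\dots,t_{j+r-1}]\big)$$

and square brackets denote divided differences. On the full grid, $D_{[n]}=\Delta^r$.

Fix $K\ge2$. For $k=1,\dots,K$, the validation and training sets are

$$V_k=\{i:\ 2\le i\le n-1,\ i\equiv k \bmod K\},\qquad T_k=[n]\setminus V_k .$$

Put $T_0=[n]$ and $P_k=P_{T_k}$. For $k=0,\dots,K$, let

$$\hat\theta_k(\lambda)=\arg\min_{\theta\in\mathbb R^{T_k}}\ \tfrac12\sum_{i\in T_k}(y_i-\theta_i)^2+\lambda P_k(\theta),$$

so that $\hat\theta_0=\hat\theta$. Given a candidate set $\Lambda\subseteq[0,\infty)$, cross-validation selects

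$$\hat\lambda\in\arg\min_{\lambda\in\Lambda}\ \sum_{k=1}^K\sum_{i\in V_k}\Big(y_i-\frac{\hat\theta_k(\lambda)_{i-1}+\hat\theta_k(\lambda)_{i+1}}2\Big)^2 .\tag{2}$$

**Assumption 1.** The errors are $\epsilon_i=\sigma\xi_i$, where $\sigma>0$ and the $\xi_i$ are independent and identically distributed with $\mathbb E\xi_i=0$, $\mathbb E\xi_i^2=1$ and $\mathbb E\exp(\xi_i^2/b^2)\le2$.

Nothing is assumed about $\theta^*$. Norms without a numerical subscript are unnormalized Euclidean norms. We write

$$L(\lambda)=\|\hat\theta(\lambda)-\theta^*\|^2,\qquad \rho_*=\|\Delta\theta^*\|+\sigma\sqrt{\log n}.$$

Unless stated otherwise, the positive constants $c$, $C$ and $n_0$ depend only on $r$, $K$ and $b$, and we take $n\ge n_0$.

### 2.1 A Fixed Number of Folds

**Theorem 1.** *Suppose Assumption 1 holds. For every $\theta^*\in\mathbb R^n$ there is an event of probability at least $1-n^{-3}$ on which, for every $\Lambda$ and every minimizer $\hat\lambda$ in (2),*

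$$L(\hat\lambda)\le C\inf_{\lambda\in\Lambda}L(\lambda)+C\rho_*^2 .$$

The event does not depend on $\Lambda$. The candidates may therefore be a grid, the whole half-line, or a data-dependent set such as the knots of the solution path. They need not be bounded away from zero.

**Corollary 1.** *Suppose Assumption 1 holds.*

1. *For deterministic $\Lambda$, we have $\mathbb EL(\hat\lambda)\le C\inf_{\lambda\in\Lambda}\mathbb EL(\lambda)+C\rho_*^2$.*
2. *For fixed $\kappa>0$, Theorem 1 also holds for $L(\kappa\hat\lambda)$, with constants depending on $\kappa$.*
3. *If (2) is minimized jointly over $\lambda$ and the order $r\le\bar r$, then Theorem 1 holds with the infimum taken over both, with constants depending on $\bar r$.*

Part 2 covers the different conventions for rescaling the penalty to the full sample size.

### 2.2 The Leading Constant

**Theorem 2.** *Suppose Assumption 1 holds. There is a constant $C_0$, depending on $r$ and $b$ but not on $K$, such that the following holds for every $\theta^*$ with probability at least $1-n^{-3}$. For every $\Lambda$ with $\inf_{\lambda\in\Lambda}L(\lambda)\le cn\sigma^2$,*

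$$L(\hat\lambda)\le\Big(1+\frac{C_0}{\sqrt K}\Big)\inf_{\lambda\in\Lambda}L(\lambda)+C\rho_*^2 .$$

This gives asymptotic optimality in the sense of Li (1987) for a nonlinear estimator.

**Corollary 2.** *Let $L_n=\inf_{\lambda\in\Lambda}L(\lambda)$ along a sequence of problems. Suppose that $L_n/\rho_*^2\to\infty$ and $L_n/(n\sigma^2)\to0$ in probability. Then $L(\hat\lambda)/L_n\le1+C_0K^{-1/2}+o_p(1)$ for fixed $K$. If $K\to\infty$ slowly enough, the ratio tends to one in probability.*

## 3. Total variation penalties

### 3.1 Local widths

The Gaussian width of $A\subset\mathbb R^M$ is $W(A)=\mathbb E\sup_{u\in A}\langle\gamma,u\rangle$, where $\gamma$ is standard normal. Let $Q(x)$ be a positive multiple of $\|\Delta^rx\|_1$. Fix $x^*\in\mathbb R^M$ and define

$$U(v,R)=\{x:\ Q(x)\le v,\ \|x-x^*\|\le R\}.$$

**Definition 1.** An *$m$-cube at level $(v,R)$* consists of a point $\bar x\in U(v,R)$ and vectors $w_1,\dots,w_m$ of norm $R/\sqrt m$, supported on disjoint intervals, such that

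$$Q\Big(\bar x+\sum_{l\in S}w_l\Big)\le v\quad\text{for all }S\subseteq[m].$$

Let $m(v,R)$ be the largest $m$ for which such a cube exists.

Constant vectors are not penalized, so $1\le m(v,R)\le M$ whenever $U(v,R)$ is nonempty. An $m$-cube lies in $U(v,2R)$ and has width of order $R\sqrt m$. The next lemma shows that cubes also bound the width from above, with a polynomial gain at smaller radii.

**Lemma 1.** *Suppose $U=U(v,R)$ is nonempty and $0<d\le R$. Then, with $C$ depending only on $r$,*

$$W\big(\{x-x':\ x,x'\in U,\ \|x-x'\|\le d\}\big)\le C\,d^{1/3}R^{2/3}\sqrt{m(v,R)} .$$

Thus enlarging the radius by a factor $B$ multiplies the width by at least $cB^{1/3}$, with no increase in the penalty. This holds whatever the number, signs and spacing of the knots of $x^*$.

### 3.2 Training error and validation error

Write

$$e_k(\lambda)=\hat\theta_k(\lambda)-\theta^*|_{T_k},\qquad \rho_k(\lambda)=\|e_k(\lambda)\|\vee\rho_* .$$

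From now on, "with high probability" means with probability $1-O(n^{-4})$. Lemma 1 implies that neither rescaling the penalty nor removing a fold can change the order of the error.

**Lemma 2.** *Fix $\kappa\ge1$. With high probability, for all $k,k'\in\{0,\dots,K\}$ and all $\lambda,\lambda'\ge0$ with $\lambda/\kappa\le\lambda'\le\kappa\lambda$,*

$$\rho_k(\lambda)\le C_\kappa\,\rho_{k'}(\lambda').$$

We must also rule out errors that the validation points cannot see. Let $g_k(\lambda)\in\mathbb R^{V_k}$ be the predictions in (2) minus $\theta^*|_{V_k}$.

**Lemma 3.** *With high probability, for all $k\in[K]$ and $\lambda\ge0$,*

$$\tfrac12\|g_k(\lambda)\|\le\rho_k(\lambda)\le C\big(\|g_k(\lambda)\|+\rho_*\big).$$

### 3.3 Examples

In these examples $\Lambda=[0,\infty)$.

**Example 1** (Bounded variation). Let $\theta^*_i=f(i/n)$, where $f^{(r-1)}$ has bounded variation, and fix $\sigma$. Tibshirani (2014), building on Mammen and van de Geer (1997), shows that a suitable $\lambda$ gives $L(\lambda)/n=O_p(n^{-2r/(2r+1)})$, which is the minimax rate. Since $\|\Delta\theta^*\|\le\mathrm{TV}(f)$, Theorem 1 gives

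$$L(\hat\lambda)/n=O_p\big(n^{-2r/(2r+1)}\big).$$

**Example 2** (Step functions). Let $r=1$ and let $f$ be a fixed step function. Lin et al. (2017) show that a suitable $\lambda$ gives $L(\lambda)=O_p(\log n\,\log\log n)$. By Theorem 1 the same bound holds at $\hat\lambda$.

**Example 3** (The increment term is needed). Let $r=1$ and $K=2$, and let $n$ be large. Let $\theta^*$ equal one at the midpoint and zero elsewhere, and suppose first that there is no noise.

The fit that omits the spike is zero for every $\lambda$. The other fit is nonnegative and is at least $1-2\lambda$ at the spike. It contributes at least $1/8$ to (2) when $\lambda\le1/4$, and $O(1/n)$ when $\lambda$ is large. Hence $\hat\lambda>1/4$.

The residual norm is nondecreasing in $\lambda$, so $L(\hat\lambda)\ge L(1/4)\ge1/4$, whereas $L(0)=0$. All fits are 1-Lipschitz in $y$, so the gap persists for small $\sigma>0$.

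## 4. Discussion

We have shown that ordinary cross-validation, followed by refitting, tunes trend filtering nearly as well as an oracle. Because the comparison holds signal by signal, any error bound for a theoretically chosen penalty passes to the cross-validated estimator, up to a constant and the term $\rho_*^2$.

The results have limits. The constants are not explicit, and the one in the remainder depends on $K$, so leave-one-out is not covered. The design is equally spaced and one-dimensional. The proof of Lemma 1 relies on partitions into intervals, and we do not know whether it has an analogue for images or graphs.

## A. Supplementary Materials

Inner products and norms are taken over the grid on which the vectors live, or over the set given as a subscript. On any grid, $\Delta u$ is the vector of differences between consecutive entries of $u$.

### A.1 Preliminaries

**Optimality conditions.** For every $\theta\in\mathbb R^{T_k}$,

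$$\langle y-\hat\theta_k,\theta-\hat\theta_k\rangle\le\lambda\{P_k(\theta)-P_k(\hat\theta_k)\}.\tag{3}$$

Equivalently, with $D=D_{T_k}$,

$$y-\hat\theta_k=\lambda D^\top z,\qquad |z_j|\le1,\qquad z_j(D\hat\theta_k)_j=|(D\hat\theta_k)_j| .\tag{4}$$

The gaps in $T_k$ are 1 or 2, so $D$ is banded with bounded entries. In particular, $\|y-\hat\theta_k\|_\infty\le C\lambda$. We call $\{t_j,\dots,t_{j+r}\}$ the stencil of row $j$.

**The noise.** With high probability, for all $k$ and all $\tau\ge0$,

$$\|\epsilon\|_\infty\le C\rho_*,\qquad \tfrac12\sigma\sqrt n\le\|\epsilon\|_{T_k}\le2\sigma\sqrt n,\qquad\sum_i\epsilon_i^21\{|\epsilon_i|>\tau\sigma\}\le C\sigma^2\big(ne^{-c\tau^2}+\log n\big).\tag{5}$$

The first two bounds are standard. For the third, note that

$$\mathbb E\exp\big(\xi^21\{|\xi|>\tau\}/(2b^2)\big)\le1+2e^{-\tau^2/(2b^2)}.$$

Apply Chernoff's bound at $\tau=0,\dots,n$ and use monotonicity in $\tau$. We work on the event (5) throughout.

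The map $y\mapsto\hat\theta_k$ is 1-Lipschitz and fixes constant vectors. Also $\|\theta^*-\theta^*_1\mathbf 1\|\le n\|\Delta\theta^*\|$. Hence, for every realization of the noise,

$$\|e_k(\lambda)\|\le\|\epsilon\|+2n\|\Delta\theta^*\|,\tag{6}$$

which is at most $Cn\rho_*$ on (5).

**Divided differences.** We use three classical facts; see de Boor (2001) and Tibshirani (2022) for background.

(F1) For a grid $T$, let

$$\pi_j(t)=\frac1{(r-1)!}\prod_{l=1}^{r-1}(t-t_{j+l}),\qquad h_j(t)=\pi_j(t)1\{t>t_j\}.$$

On $T$, $h_j$ vanishes for $t\le t_{j+r-1}$, and $D_Th_j$ is the $j$th unit vector $\delta_j$. Thus every $u$ equals $\sum_j(D_Tu)_jh_j$ plus a polynomial of degree less than $r$.

(F2) Suppose one interior node is deleted from a list of consecutive nodes. The divided difference on the remaining nodes is a convex combination of the two obtained by deleting the first node or the last. This has two consequences.

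- Every divided difference is a convex combination of consecutive ones within its span.
- $P_S(\theta|_S)\le P_T(\theta)$ for $S\subseteq T$. Indeed, after one deletion the new sequence of $(r-1)$th divided differences samples, in order, the piecewise linear interpolant of the old sequence.

(F3) A spline $f$ of degree $r-1$ with simple knots satisfies $P_T(f)\le\mathrm{TV}(f^{(r-1)})$. It suffices to check this for $(t-s)_+^{r-1}/(r-1)!$. Its consecutive $(r-1)$th divided differences are nondecreasing and lie in $[0,1/(r-1)!]$.

**A common coarse grid.** Let $q=rK$ and $M=\lfloor n/q\rfloor$. For $s\in[q]$, let $S_s$ denote restriction to

$$G_s=\{s,s+q,\dots,s+(M-1)q\}.$$

Each $T_k$ is a union of some of the $G_s$ and at most $q+2$ further points. Set

$$Q(x)=q^{1-r}\|\Delta^rx\|_1,\qquad x^*=S_1\theta^* .$$

By (F2), $Q(S_s\theta)\le P_k(\theta)$ whenever $G_s\subseteq T_k$.

Regard coarse index $j$ as located at $qj$. Call a linear map *local* if each output is a combination of inputs within distance $C$, with bounded coefficients that sum to one. Local maps have bounded norm. Two local maps with the same domain and range differ at $u$ by at most $C\|\Delta u\|$ in norm. For instance, $\|S_s\theta^*-x^*\|\le C\rho_*$.

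**Lemma 4.** *For $k=0,\dots,K$ there is a local map $E_k:\mathbb R^M\to\mathbb R^{T_k}$ such that*

$$P_k(E_kx)\le Q(x),\qquad \|E_kx\|\ge c\|x\|,\qquad\|E_kx^*-\theta^*\|\le C\rho_* .$$

*Proof.* Extend $x$ to all integers so that every new $r$th difference is zero. Let $B_r$ be the cardinal B-spline of degree $r-1$ on $(0,r]$, and set

$$(E_kx)_t=\sum_jx_jB_r(t/q-j+1).$$

This map is local, which gives the third claim. The $(r-1)$th derivative of the spline has jumps $q^{1-r}\Delta^rx$, so (F3) gives the first.

For $j\le M$, the interval $(q(j-1),qj]$ contains at least $r$ points of $T_k$. The $r$ B-splines that are active there form a basis of the polynomials of degree less than $r$. The values at those points therefore determine $x_j$. Only finitely many configurations of points occur, so $|x_j|$ is at most $C$ times the norm of these values. Summing squares gives the second claim. ∎

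### A.2 Proof for Lemma 1

We may assume $Q(x)=\|Dx\|_1$ with $D=\Delta^r$. Constants in this subsection depend only on $r$. For an integer interval $I=[\alpha,\beta]$ and a nonnegative vector $\nu$, define

$$\omega_I(j)=1+\min(j-\alpha,\ \beta-r-j),\qquad F_\nu(I)=|I|^{1/2}\sum_{j=\alpha}^{\beta-r}\nu_j\,\omega_I(j)^{r-1}.$$

We call $\alpha,\dots,\beta-r$ the knots of $I$. Step 1 shows that a small value of $F$ limits the correlation with noise. Step 2 shows that large values of $F$ supply the edges of a cube.

**Step 1.** *For each $I$ there is a random variable $Z_I$ with $\mathbb EZ_I^6\le C$ such that, for all $u$,*

$$\langle\gamma,u\rangle_I\le CZ_I\big(\|u\|_I+\|u\|_I^{1/3}F_{|Du|}(I)^{2/3}\big).\tag{7}$$

Expand $u$ on $I$ by (F1). For each knot $j$, use either $h_j$ or $h_j-\pi_j$, whichever is supported toward the nearer end of $I$. That function is monotone, and its supremum and total variation on $I$ are at most $\omega_I(j)^{r-1}$.

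The polynomial part $p$ then satisfies $\|p\|_I\le\|u\|_I+F_{|Du|}(I)$. Norm equivalence for polynomials gives $|I|^{1/2}\mathrm{TV}_I(p)\le C\|p\|_I$. Hence

$$Y:=\|u\|_I+|I|^{1/2}\mathrm{TV}_I(u)\le C\big(\|u\|_I+F_{|Du|}(I)\big).$$

Take the orthonormal Haar basis obtained by splitting $I$ recursively into nearly equal halves, and count the constant vector at level zero. The coefficient of $u$ at a node $J$ is at most $|J|^{1/2}\mathrm{TV}_J(u)$ in absolute value. So the coefficients at level $l$ have $\ell_1$ norm at most

$$C\min\big(2^{l/2}\|u\|_I,\ 2^{-l/2}Y\big).$$

Let $Z_I$ be the supremum over $l$ of $2^{-l/6}$ times the largest absolute coefficient of $\gamma$ at level $l$. Then $\mathbb EZ_I^{12}\le C\sum_l2^{-l}\le C$. Summing over levels gives $\langle\gamma,u\rangle_I\le CZ_I\|u\|_I^{1/3}Y^{2/3}$, and (7) follows.

**Step 2.** *Suppose $I_1<\dots<I_{2r}$ are disjoint intervals with $F_\nu(I_l)>a>0$. Let $J=[\alpha,\beta]$ be the smallest interval containing them. Then some $w$ supported in $J$ satisfies*

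$$Dw\ge-\nu,\qquad\sum_j(Dw)_j=0,\qquad\|w\|\ge c_1a,\tag{8}$$

*and $Dw$ is supported on the knots of $J$.*

Write $I_l=[\alpha_l,\beta_l]$. Either the first $r$ intervals lie in the left half of $J$, or the last $r$ lie in the right half. By reflection, assume the former. Let $\mathcal N$ be the set of knots of $I_1,\dots,I_r$, and put $j_0=\beta-r$.

Let $p\ne0$ be a real polynomial of degree less than $r$. The $r$ open intervals $(\alpha_l-1,\beta_l-r+1)$, $l\le r$, are disjoint. So one of them contains the real part of no root of $p$. For every knot $j$ of that $I_l$ and every root $\zeta$,

$$|j-\zeta|\ge\omega_{I_l}(j),\qquad |j_0-\zeta|\le|j-\zeta|+|J|.$$

It follows that $|p(j)|\ge|p(j_0)|\{\omega_{I_l}(j)/(2|J|)\}^{r-1}$, and therefore

$$\sum_{j\in\mathcal N}\nu_j|p(j)|\ge a'|p(j_0)|,\qquad a'=2^{1-r}|J|^{1/2-r}a .$$

We now use the duality familiar from moment problems (Krein and Nudelman, 1977). By the Hahn–Banach theorem, there is $\phi$ supported on $\mathcal N$, with $|\phi_j|\le1$, such that $\sum_j\phi_j\nu_jp(j)=a'p(j_0)$ for all such $p$. Set

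$$\mu=a'\delta_{j_0}-\phi\nu,\qquad w=\sum_j\mu_jh_j .$$

Then $Dw=\mu\ge-\nu$, and $\mu$ annihilates polynomials of degree less than $r$. In particular its entries sum to zero.

Since $\pi_j(i)$ is such a polynomial in $j$, we have $\sum_j\mu_j\pi_j(i)=0$ for every $i$. Thus $w$ vanishes outside $J$. For $\beta_r-r<i\le j_0$ the same identity gives

$$|w_i|=a'|\pi_{j_0}(i)|\ge a'(j_0-i+1)^{r-1}/(r-1)! .$$

There are $\beta-\beta_r\ge|J|/4$ such indices. Hence $\|w\|\ge ca'|J|^{r-1/2}\ge c_1a$.

**Step 3.** Choose $(x,x')$, measurably in $\gamma$, to attain the supremum that defines the width. Put

$$u=x-x',\qquad \bar x=\tfrac12\mathbb E(x+x'),\qquad\nu^\pm=\tfrac12\mathbb E\{(Dx)_\pm+(Dx')_\pm\}.$$

Then $\bar x\in U$ and

$$D\bar x=\nu^+-\nu^-,\qquad\sum_j(\nu^+_j+\nu^-_j)\le v,\qquad\mathbb E|Du|\le2(\nu^++\nu^-).$$

Let $m=m(v,R)$ and $a=R/(c_1\sqrt{m+1})$. Partition $[M]$ from left to right into maximal intervals on which both $F_{\nu^+}$ and $F_{\nu^-}$ are at most $a$. This partition is deterministic. We claim that its size $N$ is at most $8r(m+1)$.

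Suppose not. Each interval except the last violates one of the two bounds once it is extended by a point. Taking every other extended interval, and then the more frequent sign, gives $2r(m+1)$ disjoint intervals with, say, $F_{\nu^+}>a$.

Step 2 then yields vectors $w_1,\dots,w_{m+1}$ on disjoint intervals. Scale them down to norm $R/\sqrt{m+1}$. By (8), for every $S$ the vector $\nu^++\sum_{l\in S}Dw_l$ is nonnegative and has the same sum as $\nu^+$. So $Q(\bar x+\sum_{l\in S}w_l)\le v$. This is an $(m+1)$-cube, which contradicts the definition of $m$. For the other sign, use $-w_l$.

Finally let $d_I^2=\mathbb E\|u\|_I^2$, so that $\sum_Id_I^2\le d^2$. We also have $\mathbb EF_{|Du|}(I)\le4a$. Apply Hölder's inequality to (7), with exponents $6$, $6$ and $3/2$ in the second term:

$$\mathbb E\langle\gamma,u\rangle\le C\sum_I\big(d_I+d_I^{1/3}a^{2/3}\big)\le C\big(N^{1/2}d+N^{5/6}d^{1/3}a^{2/3}\big)\le Cd^{1/3}R^{2/3}\sqrt m .\qquad∎$$

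### A.3 Proof for Lemma 2

The next lemma replaces a vector on one grid by a vector on another. The replacement has no larger penalty and has an error of the same order, but it is more strongly correlated with the noise.

**Lemma 5.** *Fix $A\ge1$, and let constants depend on $A$. With high probability the following holds for all $k,k'$ and all $\theta\in\mathbb R^{T_k}$ with $\rho:=\|\theta-\theta^*\|\vee\rho_*\le n^2\rho_*$.*

*There are an integer $m\ge1$ and a vector $\theta'\in\mathbb R^{T_{k'}}$ such that $P_{k'}(\theta')\le P_k(\theta)$, $\|\theta'-\theta^*\|\le C\rho$, and*

$$\langle\epsilon,\theta'-\theta^*\rangle\ge A\langle\epsilon,\theta-\theta^*\rangle_++\sigma\rho\sqrt m-C\rho\rho_* .\tag{9}$$

*Moreover, if $P_k(\theta'')\le P_k(\theta)$ and $\|\theta''-\theta\|\le d$ with $\rho_*\le d\le\rho$, then*

$$|\langle\epsilon,\theta-\theta''\rangle|\le C\sigma d^{1/3}\rho^{2/3}\sqrt m+Cd\rho_* .\tag{10}$$

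*Proof.* We use the following consequence of Talagrand's majorizing measure theorem (Vershynin, 2018, Theorems 8.5.5 and 8.6.1). If a deterministic set $\mathcal A$ contains zero and lies in the centered ball of radius $d$, then with probability at least $1-2e^{-t}$,

$$\sup_{u\in\mathcal A}\langle\epsilon,u\rangle\le C\sigma\{W(\mathcal A)+d\sqrt t\}.$$

Let $\mathcal R=\{2^j\rho_*:0\le j\le3\log_2n\}$. We first establish three statements. With high probability they hold for all $s$, all $k$, all $d\le R$ in $\mathcal R$, and all $v$ for which $U(v,R)$ is nonempty. Write $m=m(v,R)$.

(a) *If $x,x'\in U(v,R)$ and $\|x-x'\|\le d$, then*

$$\langle S_s\epsilon,x-x'\rangle\le C\sigma d^{1/3}R^{2/3}\sqrt m+Cd\rho_* .$$

For each value of $m$, take the union of the difference sets in Lemma 1 over all $v$ with $m(v,R)=m$. The sets are nested, so the union satisfies the same width bound. Apply the tail bound with $t=C\log n$, and take a union bound over the $O(n\log^2n)$ choices of $(m,d,R,s)$.

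(b) *Some $x\in U(v,2R)$ satisfies*

$$\langle\epsilon,E_kx-\theta^*\rangle\ge c\sigma R\sqrt m-CR\rho_* .$$

For each $(m,R)$, fix an $m$-cube at the smallest level $v$ at which one exists. This level is attained, by compactness. Since $E_k$ is local, a deterministic subfamily of at least $cm$ of the vectors $E_kw_l$ has disjoint supports. Their norms are of order $R/\sqrt m$ by Lemma 4.

Within this subfamily the variables $\langle\epsilon,E_kw_l\rangle_+$ are independent and sub-Gaussian with scale $C\sigma R/\sqrt m$. Comparing second and fourth moments shows that their means are at least $c\sigma R/\sqrt m$. By Hoeffding's inequality, their sum is at least $c\sigma R\sqrt m-CR\rho_*$ with probability at least $1-n^{-7}$.

The vector $E_k\bar x-\theta^*$ is deterministic with norm at most $CR$. So its inner product with $\epsilon$ is at least $-CR\rho_*$ with the same probability. Let $x$ be $\bar x$ plus those $w_l$ in the subfamily whose inner products are positive, and take a union bound.

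(c) *Let $x_R$ be a fixed minimizer of $Q$ on the ball of radius $R$ about $x^*$. Then $|\langle S_s\epsilon,x_R-S_s\theta^*\rangle|\le CR\rho_*$.*

This is a union bound over $O(\log n)$ deterministic vectors.

Now fix $\theta$ and put $v=P_k(\theta)$. Choose $R_1\in\mathcal R$ with $\rho\le R_1\le C\rho$ such that $S_s\theta\in U(v,R_1)$ whenever $G_s\subseteq T_k$. Then $x_{R_1}\in U(v,R_1)$ as well. Let $R=BR_1$ for a constant power of two $B\ge2$, and let $m=m(v,R)$.

Split $T_k$ into progressions and at most $q+2$ remaining points. Apply (a) and (c) to the progressions, and (5) to the remaining points. With $C$ independent of $B$, this gives

$$\langle\epsilon,\theta-\theta^*\rangle_+\le C\sigma B^{2/3}R_1\sqrt m+C\rho\rho_* .$$

Take $\theta'=E_{k'}x$ with $x$ from (b). Lemma 4 gives the claims about its penalty and its norm. Its inner product in (9) is at least $c\sigma BR_1\sqrt m-CB\rho\rho_*$. Choosing $B$ with $cB\ge ACB^{2/3}+1$ proves (9).

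For (10), note that $S_s\theta''\in U(v,R)$. Apply (a) on each progression with $d$ rounded up to $\mathcal R$, and apply (5) to the remaining points. ∎

*Proof for Lemma 2.* By continuity we may assume $\lambda,\lambda'>0$. Write $e=e_k(\lambda)$, $e'=e_{k'}(\lambda')$, $\rho=\rho_k(\lambda)$, $\rho'=\rho_{k'}(\lambda')$ and $a=\lambda/\lambda'$.

By (6), Lemma 5 applies to both fits. With $A=\kappa$, it turns the second fit into a competitor $\theta^*+u$ on $T_k$, and the first into a competitor $\theta^*+u'$ on $T_{k'}$. Add (3) for the first problem to $a$ times (3) for the second. The penalty terms have a nonpositive sum, so

$$\|e\|^2+a\|e'\|^2\le\langle e,u\rangle+a\langle e',u'\rangle+\{\langle\epsilon,e\rangle-a\langle\epsilon,u'\rangle\}+\{a\langle\epsilon,e'\rangle-\langle\epsilon,u\rangle\}.$$

The first two terms on the right are at most $C\rho\rho'$. By (9), the terms in braces are at most $C\rho\rho_*$ and $C\rho'\rho_*$. Since $\rho_*\le\rho\wedge\rho'$, we obtain $\rho^2\le C\rho\rho'$. ∎

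We record two further consequences. First, apply Lemma 5 to $\hat\theta_k$ with $k'=k$ and $A=2$, and insert $\theta'$ in (3). This gives $\langle\epsilon,e_k\rangle_++\sigma\rho_k\sqrt m\le C\rho_k^2$. Combining it with (10), we get

$$\langle\epsilon,e_k\rangle\le C\rho_k^2,\qquad|\langle\epsilon,\hat\theta_k-\theta''\rangle|\le Cd^{1/3}\rho_k^{5/3}\tag{11}$$

for all $\lambda$, and all $\theta''$ and $d$ as in Lemma 5.

Second, if $\lambda\le c\sigma$, then $\|e_k\|\ge\|\epsilon\|_{T_k}-C\lambda\sqrt n\ge\sigma\sqrt n/4$. Applying Lemma 2 repeatedly with $\kappa=2$ gives

$$\rho_k(\tau\sigma)\ge c\sigma\sqrt n\,(1+\tau)^{-C}\qquad\text{for all }\tau\ge0.\tag{12}$$

### A.4 Proof for Lemma 3

Fix $k\in\{0,\dots,K\}$ and drop it from the notation. We begin with two deterministic lemmas.

**Lemma 6.** *Let $x\in[n]$, $a\in\mathbb R$ and $\psi_i=(1-|i-x|/\ell)_+$ for an integer $\ell\ge1$. With products taken coordinatewise,*

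$$\|\psi(\hat\theta-a)\|\le\|\psi(y-a)\|+C\lambda\ell^{-1/2}.$$

*Proof.* Let $u=\hat\theta-a$, and let $\chi_j$ be the minimum of $\psi^2$ on the stencil of row $j$. On that stencil, $0\le\psi_i^2-\chi_j\le C\psi_i/\ell$. By (4),

$$\langle y-\hat\theta,\psi^2u\rangle=\lambda\sum_j\chi_j|(Du)_j|+\lambda\sum_{j,i}z_jD_{ji}(\psi_i^2-\chi_j)u_i\ge-C\lambda\ell^{-1/2}\|\psi u\| .$$

The left side equals $\langle\psi(y-a),\psi u\rangle-\|\psi u\|^2$. The Cauchy–Schwarz inequality finishes the proof. ∎

**Lemma 7.** *For every $\delta>0$ there are $\eta>0$ and $C_\delta$ such that, for all $n\ge C_\delta$ and $\lambda>0$,*

$$\|\Delta e\|^2\le\delta^2\|e\|^2+C_\delta\Big(\|\Delta\theta^*\|^2+\sum_i\epsilon_i^21\{|\epsilon_i|>\eta\lambda\}\Big).$$

*Proof.* We choose large integers $\ell,\ell_1,\ell_2$ and then a small $\eta$, in that order. Partition $[n]$ into blocks with lengths between $\ell$ and $2\ell$. For a block $I$, let $I^\circ$, $I^+$ and $I^{++}$ be its neighborhoods in $[n]$ of radius $2$, $4\ell$ and $4\ell+2\ell_1+\ell_2$. Call $I$ *quiet* if $y$ oscillates by at most $4\eta\lambda$ on $T\cap I^{++}$.

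*Signs on a quiet block.* We claim that all $(D\hat\theta)_j$ with stencil in $I^+$ are nonnegative, or all are nonpositive. We also claim that they vanish if $I^+$ contains $1$ or $n$.

Let $i\in T$ be within $2\ell_1$ of $I^+$. Lemma 6, centered at $i$ with $a=y_i$, gives

$$|y_i-\hat\theta_i|\le\lambda\big(4\eta\sqrt{2\ell_2+1}+C\ell_2^{-1/2}\big).\tag{13}$$

Take two rows $j,j'$ with stencils in $I^+$, and let $x$ be the right end of $I^+$. The function $h_j-h_{j'}$ vanishes to the left of $I^+$. To the right it is a polynomial in $t-x$ of degree at most $r-2$, with coefficients bounded by $C_\ell$. For $r=1$ that polynomial is zero.

Let $\varphi$ be a smooth function that equals one on $(-\infty,1]$ and zero on $[2,\infty)$. Put

$$w(t)=\{h_j(t)-h_{j'}(t)\}\,\varphi\big((t-x)/\ell_1\big).$$

In the transition region, the $r$th derivative of $w$ is bounded by $C_\ell\ell_1^{-2}$. So for large $\ell_1$,

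$$\|Dw-\delta_j+\delta_{j'}\|_1\le C_\ell/\ell_1\le\tfrac12 .$$

Also $\|w\|_1$ is bounded in terms of $\ell$ and $\ell_1$. By (4) and (13), we can choose $\ell_2$ and $\eta$ so that $|\langle z,Dw\rangle|\le1/2$. Then $|z_j-z_{j'}|\le1$, which excludes opposite signs.

If $n\in I^+$, use $w=h_j$ instead. If $1\in I^+$, use $w=h_j-\pi_j$. In both cases $w$ is supported in $I^+$ and $Dw=\delta_j$. So $|z_j|\le1/2$ and $(D\hat\theta)_j=0$. This proves the claim.

*Increments on a quiet block.* Fix $i_0\in I$. Put $f=\hat\theta-\theta^*_{i_0}$ and $a=\ell^{-1/2}\|f\|_{T\cap I^+}$. The two flanks of $I$ are the points at distance between $2\ell$ and $4\ell$ on either side. By Markov's inequality, each complete flank contains $r$ points of $T$ that are at least $c\ell$ apart and satisfy $|f|\le Ca$.

By the claim and (F2), all $r$th divided differences of $f$ on $T\cap I^+$ have a common sign. For $i\in T\cap I^\circ$, form two of them:

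- one from $i$ and the $r$ left points;
- one from $i$, $r-1$ left points and one right point.

All weights have size comparable to $\ell^{-r}$, and the weight of $f_i$ has opposite signs in the two. Hence $|f_i|\le Ca$. If $I^+$ contains an endpoint, the divided differences vanish, and the one complete flank gives the same bound.

A sequence whose $r$th divided differences have a common sign has at most $r$ monotone pieces. This is because lowering the order by one adds at most one sign change. So the total variation of $f$ on $T\cap I^\circ$ is at most $Ca$. Therefore

$$\|\Delta e\|_{I^\circ}^2\le C\ell^{-1}\|e\|_{I^+}^2+C_\ell\|\Delta\theta^*\|_{I^+}^2,$$

where the first constant does not depend on $\ell$.

*Other blocks.* If $I$ is not quiet, then on $I^{++}$ either $\theta^*$ oscillates by more than $2\eta\lambda$ or some $|\epsilon_i|$ exceeds $\eta\lambda$. Thus $\lambda^2\le C_\delta b_I$, where

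$$b_I=\|\Delta\theta^*\|^2_{I^{++}}+\sum_{i\in I^{++}}\epsilon_i^21\{|\epsilon_i|>\eta\lambda\}.$$

Since $|e_i|\le|\epsilon_i|+C\lambda$, we get $\|\Delta e\|^2_{I^\circ}\le C_\delta b_I$.

Now sum over blocks. The sets $I^+$ overlap a number of times that is bounded independently of $\ell$. So it suffices to take $\ell\ge C/\delta^2$. ∎

Put $\lambda=\tau\sigma$. By (5), the tail sum in Lemma 7 is at most $C\sigma^2ne^{-c\eta^2\tau^2}+C\rho_*^2$. By (12), the first term is an arbitrarily small multiple of $\rho_k(\lambda)^2$ once $\tau$ is large. So for every $\delta>0$ there are constants $\tau_\delta$ and $C_\delta$ with

$$\|\Delta e_k(\lambda)\|\le\delta\|e_k(\lambda)\|+C_\delta\rho_*\qquad\text{for all }\lambda\ge\tau_\delta\sigma,\ \ k=0,\dots,K.\tag{14}$$

*Proof for Lemma 3.* Let $k\ge1$. The first inequality follows from $\|g_k\|\le\|e_k\|+\|\Delta\theta^*\|$.

Every training point is within distance $K$ of $V_k$, so

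$$\|e_k\|\le C\big(\|g_k\|+\|\Delta e_k\|+\|\Delta\theta^*\|\big).$$

Together with (14) for a small constant $\delta$, this proves the second inequality for $\lambda\ge\tau\sigma$, where $\tau=\tau_\delta$.

For $\lambda\le\tau\sigma$ we have $\|e_k\|\le C\sigma\sqrt n$. It remains to show that

$$\|g_k\|^2+C\|\Delta\theta^*\|^2\ge cn\sigma^2 .\tag{15}$$

Fix a small constant $\eta\le1/8$ and a large integer $\ell$. Assumption 1 gives $\Pr(1/2\le|\xi|\le C)\ge c$. So some number $\xi_0$ with $|\xi_0|\ge1/2$ satisfies $\Pr(|\xi-\xi_0|\le\eta)\ge c\eta$.

Divide $[n]$ into disjoint windows $[x-\ell,x+\ell]$, discarding any remainder. With probability at least $1-e^{-cn}$, at least $cn$ windows have $|\xi_i-\xi_0|\le\eta$ throughout. The signal oscillates by more than $\eta\sigma$ on at most $C\|\Delta\theta^*\|^2/\sigma^2$ of these.

On each of the others, put $a=\theta^*_x+\sigma\xi_0$. Lemma 6 gives

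$$\|\psi(\hat\theta_k-a)\|\le C\sigma\big(\eta\ell^{1/2}+\tau\ell^{-1/2}\big).$$

At least $\ell/(2K)$ points of $V_k$ have $\psi\ge1/2$ at both neighbors. So the prediction at one of them is within $C\sigma(\eta+\tau/\ell)$ of $a$. Choose $\eta$ and $\ell$ to make this at most $\sigma/8$. The corresponding entry of $g_k$ is then at least $\sigma/4$ in absolute value. Summing over windows gives (15). ∎

### A.5 Proofs for the oracle inequalities

The selection step uses the argument of Feng and Simon (2019, Theorem 1). Given the training data, a fit that is Lipschitz in the penalty can be covered by polynomially many vectors.

**Lemma 8.** *Fix $k\in[K]$ and a deterministic linear map $A:\mathbb R^{T_k}\to\mathbb R^{V_k}$ of norm at most $C$. With high probability, for all $\lambda\ge0$,*

$$|\langle\epsilon,A\hat\theta_k(\lambda)-\theta^*\rangle_{V_k}|\le C\rho_*\big(\|A\hat\theta_k(\lambda)-\theta^*\|_{V_k}+\rho_*\big).$$

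*Proof.* We have $P_k(u)\le C\sqrt n\|u\|$. Adding (3) at $\lambda$ and at $\lambda'$ therefore gives

$$\|\hat\theta_k(\lambda)-\hat\theta_k(\lambda')\|\le C\sqrt n\,|\lambda-\lambda'| .$$

Let $p$ be the least squares polynomial of degree less than $r$ on $T_k$, and let $Y=\|y-p\|_{T_k}$. By (F1), $\langle y-p,u\rangle\le n^rYP_k(u)$ for all $u$. So the fit equals $p$ for $\lambda\ge n^rY$.

Condition on the training data and place $n^{r+3}+1$ equally spaced points on $[0,n^rY]$. The sub-Gaussian tail bound and a union bound prove the claim at these points. On (5) we have $Y\le Cn\rho_*$, so every other fit is within $C\rho_*/n$ of one of these fits. The bound $\|\epsilon\|\le2\sigma\sqrt n$ extends the claim to all $\lambda$. ∎

*Proof for Theorem 1.* Let $g(\lambda)$ be the concatenation of the $g_k(\lambda)$. The criterion in (2) equals $\|g(\lambda)\|^2-2\langle\epsilon,g(\lambda)\rangle$ plus a term that does not depend on $\lambda$. By Lemma 8, for every $\lambda\in\Lambda$,

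$$\|g(\hat\lambda)\|^2-\|g(\lambda)\|^2\le C\rho_*\big(\|g(\hat\lambda)\|+\|g(\lambda)\|+\rho_*\big),$$

and hence

$$\|g(\hat\lambda)\|\le\|g(\lambda)\|+C\rho_* .\tag{16}$$

Lemmas 2 and 3 give, for all $\lambda\ge0$,

$$c\rho_0(\lambda)\le\|g(\lambda)\|+\rho_*\le C\rho_0(\lambda).\tag{17}$$

Therefore $\rho_0(\hat\lambda)\le C\rho_0(\lambda)$ for every $\lambda\in\Lambda$. The total failure probability is $O(n^{-4})$, which is at most $n^{-3}$ for $n\ge n_0$. ∎

*Proof for Corollary 1.* By (6), the exceptional event contributes at most $C\rho_*^2$ to the expected loss, which proves part 1. Part 2 follows from Lemma 2. For part 3, Lemma 8 and (17) hold for all orders $r\le\bar r$ at once, and the derivation of (16) applies to any two candidates. ∎

*Proof for Theorem 2.* In this proof $C_0$ denotes constants that do not depend on $K$. Neither the full-data fit nor $\rho_*$ depends on $K$. So the first bound in (11), applied with two folds, gives

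$$\langle\epsilon,e_0(\lambda)\rangle\le C_0\rho_0(\lambda)^2\tag{18}$$

for all $\lambda$, with high probability. We will show that, for a constant $\tau$,

$$\big|\,\|g(\lambda)\|-\|e_0(\lambda)\|\,\big|\le C_0K^{-1/2}\|e_0(\lambda)\|+C\rho_*\qquad\text{for all }\lambda\ge\tau\sigma.\tag{19}$$

Write $e=e_0(\lambda)$ and $\rho=\rho_0(\lambda)$. Let $\delta>0$ be a small constant, to be chosen in terms of $K$. The symbol $o(1)$ will mean a quantity bounded by $C\delta^c$.

If $\rho_*\ge\delta'\rho$ for a constant $\delta'>0$, then (19) follows from (17). Otherwise, take $\delta'$ small and $\tau$ large. Then $\rho=\|e\|$, and (14) and Lemma 2 give

$$\rho_*+\sum_{k=0}^K\|\Delta e_k\|\le\delta\rho,\qquad c\rho\le\rho_k\le C\rho .$$

For each $k\ge1$, fix a progression $G_s\subseteq T_k$ and define

$$\tilde\theta_k=E_0S_s\hat\theta_k,\qquad\tilde e_k=\tilde\theta_k-\theta^*,\qquad u_k=\tilde e_k-e .$$

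Then $P_0(\tilde\theta_k)\le P_k(\hat\theta_k)$. Since the maps are local,

$$\|\tilde e_k-e_k\|_{T_k}+\|\tilde e_k-g_k\|_{V_k}+\|\Delta u_k\|\le C\delta\rho .\tag{20}$$

Apply (3) to the full fit with competitor $\tilde\theta_k$, and to the $k$th fit with competitor $\hat\theta_0|_{T_k}$. By (F2), the penalty terms have a nonpositive sum. Rearranging gives

$$\|e-e_k\|_{T_k}^2\le\langle\epsilon-e,e_k-\tilde e_k\rangle_{T_k}-\langle\epsilon,\tilde e_k\rangle_{V_k}+\langle\epsilon,e\rangle_{V_k}+\langle e,u_k\rangle_{V_k}.\tag{21}$$

The first term on the right is $o(1)\rho^2$, by (20) and the second bound in (11) with $\theta''=\tilde\theta_k|_{T_k}$. The second term is $o(1)\rho^2$ by Lemma 8.

For any $u\in\mathbb R^n$, the sequence $(u_i^2)$ has total variation at most $2\|u\|\|\Delta u\|$. Hence

$$\big|K\|u\|_{V_k}^2-\|u\|^2\big|\le C\big(\|u\|\|\Delta u\|+\|u\|^2/n\big).\tag{22}$$

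Take $n\ge1/\delta$ and apply (22) to $e$ and to $u_k$. Then (21) becomes

$$(1-1/K)\|u_k\|^2\le\langle\epsilon,e\rangle_{V_k}+\rho\|u_k\|/K+o(1)\rho^2 .$$

Use $\rho\|u_k\|/K\le\|u_k\|^2/4+\rho^2/K^2$ and sum over $k$. The folds cover all indices except the two endpoints, and these contribute at most $C\rho_*\rho$ to $\langle\epsilon,e\rangle$ in absolute value. So (18) gives

$$\sum_{k=1}^K\|u_k\|^2\le\{C_0+o(1)\}\rho^2 .$$

Using (20) and (22) once more,

$$\sum_{k=1}^K\|g_k-e\|_{V_k}^2\le\{C_0/K+o(1)\}\rho^2,\qquad\sum_{k=1}^K\|e\|_{V_k}^2=\{1+o(1)\}\rho^2 .$$

Choose $\delta$ so that the $o(1)$ terms are at most $1/K$. This proves (19).

It remains to check that the relevant penalties exceed $\tau\sigma$. By (12), every $\lambda\le\tau\sigma$ has $\rho_0(\lambda)\ge c_2\sigma\sqrt n$. Take $\lambda\in\Lambda$ with $L(\lambda)\le2cn\sigma^2$.

If $\rho_*^2\ge cn\sigma^2$, Theorem 1 already gives $L(\hat\lambda)\le C\rho_*^2$. Otherwise, for small $c$, Theorem 1 shows that $\rho_0(\lambda)$ and $\rho_0(\hat\lambda)$ are both below $c_2\sigma\sqrt n$. So (19) applies to both penalties, and (16) yields

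$$(1-C_0K^{-1/2})\,\|e_0(\hat\lambda)\|\le(1+C_0K^{-1/2})\,\|e_0(\lambda)\|+C\rho_* .$$

For $K\ge4C_0^2$, divide and square, using $(x+x')^2\le(1+K^{-1/2})x^2+(1+K^{1/2})x'^2$. Then take the infimum over $\lambda$. The finitely many smaller values of $K$ are covered by Theorem 1 after enlarging $C_0$. ∎

Corollary 2 follows by dividing by $L_n$. Its last statement follows by a diagonal argument over $K$.
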